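# Measuring the Complexity Wedge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complex models of the cross-section imply that the true maximal Sharpe ratio is many times larger than any that can be earned out of sample. We determine how much of this wedge the data can confirm when the risk model may omit a factor. Our main result turns any test that rejects a Sharpe ratio ceiling $\theta$ in $T$ periods into a trading rule with a Sharpe ratio of order $\theta/T^{1/4}$. The conversion is explicit and holds for any number of assets and any form of expected returns. With persistent signals its constant is sharp. If coefficients are also Gaussian, we solve the measurement problem exactly: $T$ periods certify the Sharpe ratio that could be learned from $T^{3/2}/(\sqrt2h)$ periods, and no more, where $h$ is fixed by the size and power of the test.

**Keywords:** Limits to learning, Hansen–Jagannathan bound, machine learning, omitted factors, stock cross-section

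**JEL:** C12, C55, C58, G11, G12

## 1 Introduction

Research on machine learning in asset pricing distinguishes two Sharpe ratios. The feasible one is earned by an investor who must estimate expected returns. The infeasible one is earned by an investor who knows them. Didisheim, Ke, Kelly, and Malamud (2022, henceforth DKKM) call the gap the complexity wedge, and their calibration puts the ratio of the two at five or more. This number matters well beyond portfolio choice. By Hansen and Jagannathan (1991), the infeasible Sharpe ratio is a lower bound on the volatility of every stochastic discount factor.

Nobody can hold the infeasible portfolio, so its performance has to be inferred. DKKM infer it with the covariance matrix of returns taken as known. Yet the risk of this particular portfolio is never observed. We ask how much of the wedge can be confirmed, by any method, when the risk model is not taken on trust.

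One might expect millions of stock-month observations to settle the matter. But the infeasible portfolio owes its advantage to diversification across many weak bets. A very small common component in those bets would remove most of the advantage. An investor could look for that component in the variance of her own portfolio, which she measures with relative error $\sqrt{2/T}$ however many stocks she holds. We prove that no other use of the panel does better.

Our main result, Theorem 2, is a reduction from testing to trading. It takes an arbitrary test, smooths it, and builds a portfolio from its Hessian. In every economy where the test rejects a ceiling $\theta$, this portfolio earns a Sharpe ratio of order $\theta/T^{1/4}$ on held-out returns. Expected returns may be dense, sparse, nonlinear, or drifting. No prior is needed, and the numbers of assets and signals do not enter the bound.

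Two laws follow for persistent signals. The *fourth-root law* says that the confirmable ratio of infeasible to feasible Sharpe ratios is at most $(T/2)^{1/4}/\sqrt h$, where $h$ is the sum of the normal quantiles for size and power. The *three-halves law* says that $T$ periods cannot certify more, up to a constant, than $T^{3/2}$ periods would let an investor earn. With Gaussian coefficients we find the exact constant for a general signal spectrum, and we attain it with a test that is valid under every covariance matrix. In DKKM's model with independently redrawn signals, we find the exact order of the certifiable Sharpe ratio.

This paper belongs to the literature on limits to learning. Martin and Nagel (2022) and Da, Nagel, and Xiu (2024) study predictability that investors cannot exploit. Chen, Kelly, and Malamud (2025) derive lower confidence bounds on infeasible predictability when noise is i.i.d. and independent of expected returns. Hong, Li, and Pan (2026) estimate the maximal Sharpe ratio when $N$ is proportional to $T$ and the covariance matrix is well conditioned. In regression, Verzelen and Gassiat (2018) and Kong and Valiant (2018) give worst-case limits on estimating explained variance with an unknown design covariance. The scale $T^{3/2}$ already appears in their work, as the dimension up to which a third-order statistic is consistent. The preprint arXiv:2612.50236 studies the related problem of extrapolating learning curves. To our knowledge, no earlier result ties the power of an arbitrary test to attainable portfolio performance economy by economy, or finds the exact certifiable Sharpe ratio.

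Several ingredients are borrowed. The omitted factor we use is that of MacKinlay (1995) and MacKinlay and Pástor (2000). Turning a distinguisher into a predictor is an idea from cryptography (Yao, 1982). Our use of the Gaussian isoperimetric function along a heat flow follows Bakry and Ledoux (1996). We also use second-moment calculations for spiked models (Perry et al., 2018) and the cycle statistics of Kong and Valiant (2017).

Section 2 sets out the environment. Section 3 states the results, Section 4 evaluates their magnitudes, and Section 5 concludes. Proofs are in the Appendix.

## 2 Environment

We write $\Phi$ for the standard normal distribution function and $x_+=\max(x,0)$. The size of a test is a fixed $\alpha\in(0,1/2)$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.1 Assumptions on Returns

**Assumption 1** *The $T=JL$ periods form $J$ blocks of length $L$. Excess returns on $N$ assets in period $t$ of block $j$ are*

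$$R_t=\mu_j+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. } \mathcal N(0,I_N). \tag{1}$$

*The vectors $\mu_1,\dots,\mu_J$ are arbitrary.*

As in DKKM, returns have been normalized by the investor's risk model. One should think of $\mu_j=f_j(S_j)$, where $S_j$ is an observed $N\times P$ matrix of signals, independent of the noise, and $f_j$ is unknown. We condition on the signals except under Assumption 3. The case $L=1$ allows signals and coefficients to change every period. The case $J=1$ describes persistent characteristics, or a fixed set of managed portfolios.

The main theorem needs only Assumption 1. The next two assumptions describe the special cases in which we compute its consequences.

**Assumption 2** *We have $J=1$, and $\mu$ is drawn from a prior with $E\|\mu\|^2<\infty$.*

A portfolio $\pi$ then has Sharpe ratio $SR(\pi)=\pi'\mu/\|\pi\|$. The best performance attainable from $n$ observations is the learning curve

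$$SR^2(n)=\max_\pi E[2\pi'\mu-\|\pi\|^2]=E\big\|E[\mu\mid R_1,\dots,R_n]\big\|^2. \tag{2}$$

The infeasible benchmark is $SR^2(\infty)=E\|\mu\|^2$. If $\mu=S\beta$ with $\beta\sim\mathcal N(0,b_*I/P)$, then $\mu\sim\mathcal N(0,K)$ with $K=b_*SS'/P$. In that case ridge regression is optimal, and

$$SR^2(n)=\operatorname{tr}\big(nK^2(I+nK)^{-1}\big). \tag{3}$$

We use (3) for all real $n>0$.

**Assumption 3** *We have $L=1$ and $\mu_t=S_t\beta$, where $S_t=\Sigma^{1/2}X_t\Psi^{1/2}$. The $X_t$ are independent standard Gaussian matrices, and $\beta\sim\mathcal N(0,b_*I/P)$ is independent of them.*

This is the Gaussian version of DKKM's panel.

### 2.2 Modelling Omitted Risk

An economy *obeys the ceiling* $\theta$ if $E[\pi'R_t]\le\theta\operatorname{Var}(\pi'R_t)^{1/2}$ for every $t$ and every portfolio chosen with knowledge of the current signals and the true parameters. A *one-factor economy* has

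$$R_t=b_j+(1+\sqrt v\,\xi_t)\,\ell_j+\varepsilon_t, \tag{4}$$

where the $\xi_t$ are independent standard normal variables that the econometrician does not observe. The *$v$-twin* of (1) is the case $b_j=0$, $\ell_j=\mu_j$. We write $E_\mu$ for expectations under (1) and $E_{\mu,v}$ for expectations under its twin.

**Proposition 1** *Economy (4) obeys the ceiling $(\max_j\|b_j\|^2+1/v)^{1/2}$. In the $v$-twin, $\exp(-\xi_t/\sqrt v-1/(2v))$ is a stochastic discount factor.*

The twin has the same expected returns as (1), but they are entirely compensation for one source of risk.

A *level-$\alpha$ test of the ceiling $\theta$* is a measurable function $\varphi\in[0,1]$ of the panel such that $E\varphi\le\alpha$ in every one-factor economy obeying the ceiling. Any valid lower confidence bound for the maximal Sharpe ratio gives such a test. Power is the rejection probability under (1), averaged over the prior when there is one. Our negative results use only this weak notion of validity. The tests that attain the limits in Sections 3.3 and 3.4 are valid in much larger classes of economies.

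### 2.3 Trading Rules

The rules we construct use two independent training samples from each block. The first determines a positive semi-definite matrix $B_j$. The second has mean $\bar R_j$, and the portfolio is $\pi_j=B_j\bar R_j$. We measure performance on a further return from the block by

$$s_j^2=\Big(E\big[2\pi_j'\mu_j-\|\pi_j\|^2\mid B_j\big]\Big)_+,\qquad \bar s=\Big(\frac1J\sum_j s_j^4\Big)^{1/4}. \tag{5}$$

Since $2x-y\le x^2/y$, the rule's expected return divided by its root mean conditional variance is at least $s_j$.

## 3 Theoretical Limits to Measuring the Wedge

### 3.1 From Tests to Portfolios

**Theorem 2 (Tests Are Trading Strategies)** *Suppose Assumption 1 holds. Fix any test $\varphi$, any $v>0$, and $\eta\in(0,1]$. Let*

$$\rho=4v(L+2\log T),\qquad n_1=\big\lceil(1+\eta)(\sqrt L+\sqrt\rho)^2\big\rceil,\qquad n_2=\lceil\eta L\rceil. \tag{6}$$

*There is a trading rule, built from $\varphi$, $v$, and $\eta$ alone and trained on $n_1+n_2$ returns per block, with the following properties for every $\mu$.*

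*(i) If $\eta=1$, then*

$$E_\mu\varphi-E_{\mu,v}\varphi\ \le\ v\sqrt{T/2}\,\Big(E\bar s^2+\frac1L\Big)+\frac1T. \tag{7}$$

*(ii) If $E_{\mu,v}\varphi\le\alpha$, then for every $s\ge0$,*

$$E_\mu\varphi\le\Phi\big(vs^2\sqrt{T/2}-z_\alpha\big)+C\Big[v\sqrt T\Big(E(\bar s^2-s^2)_++\frac{s^2}{\sqrt L}+\frac1L\Big)+\frac1T\Big], \tag{8}$$

*where $C$ depends only on $\alpha$ and $\eta$.*

Take $v=\theta^{-2}$, so that every twin obeys the ceiling $\theta$. Wherever a level-$\alpha$ test of that ceiling has power $\alpha+\delta$, the rule delivers

$$E\bar s^2\ \ge\ (\delta-T^{-1})\,\theta^2\sqrt{2/T}-L^{-1}.$$

When $\theta^2\ge1+(\log T)/L$, the rule needs only a constant multiple of the data used by the test.

The rule is explicit. It simulates panels around the training means and records how the test's verdict responds to extra variance in each direction. It then invests along the directions in which extra variance would make rejection less likely. A valid test has to check that the profitable directions are safe, and in doing so it reveals where they are.

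The rule can be run with polynomially many calls to $\varphi$ (Appendix A.3). Computational limits to learning are therefore also limits to measuring the wedge.

### 3.2 The Fourth-Root Law

With persistent signals, the constant in (8) is sharp whatever the structure of expected returns.

**Corollary 3 (Fourth-Root Law)** *Suppose Assumption 2 holds, with $T\to\infty$, $v\to0$, and $vs^2\sqrt{T/2}\to h\in(0,\infty)$. The dimension and the prior may vary arbitrarily with $T$.*

*(i) Suppose that, for some fixed $\delta>0$, no rule trained on $(1+\delta)T$ returns beats $s$, in the sense that*

$$\sup_\pi E\big(SR(\pi)_+^2-s^2\big)_+=o(s^2).$$

*Then every test with $E_{\mu,v}\varphi\le\alpha$ for all $\mu$ has power at most $\Phi(h-z_\alpha)+o(1)$. This includes every level-$\alpha$ test of the ceiling $v^{-1/2}$.*

*(ii) Conversely, let $\pi\ne0$ be any function of the sample mean of the $T$ returns. A test based on the sample variance of $\pi'R_t/\|\pi\|$ has power tending to $\Phi(h-z_\alpha)$ and satisfies*

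$$E_{\mu,v}\varphi\le\alpha+P_{\mu,v}\big(\pi'\mu<s\|\pi\|\big).$$

Thus a ceiling $\theta\to\infty$ can be rejected with power $\Phi(h-z_\alpha)$ only if

$$\frac\theta s\ \le\ (1+o(1))\,\frac{(T/2)^{1/4}}{\sqrt h}. \tag{9}$$

Part (ii) identifies the best way to tell an economy from its twin. One trains the best available model and examines the variance of its returns. The rest of the panel adds nothing.

The corollary also bears on DKKM's question of how high Sharpe ratios fit with equilibrium. However large the true wedge, the data are consistent with exact one-factor pricing at any price of risk much larger than $T^{1/4}s$.

### 3.3 The Three-Halves Law

The fourth-root law uses one point of the learning curve. A stronger restriction comes from the rest of it.

**Theorem 4** *Suppose Assumption 2 holds, with any prior. For every $\theta\ge1$ and every integer $m\ge1$, a level-$\alpha$ test of the ceiling $\theta$ has power at most*

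$$\alpha+\Big(2+\frac{\sqrt{2T}}m\Big)\frac{SR^2(50mT)}{\theta^2}+\frac4{\sqrt T}. \tag{10}$$

Taking $m=\lfloor\sqrt T/50\rfloor$ shows that no ceiling much larger than $SR(T^{3/2})$ can be rejected. For Gaussian priors this horizon is attained, and we can locate it exactly.

**Theorem 5 (Three-Halves Law)** *Suppose Assumption 2 holds with $\mu\sim\mathcal N(0,K)$. Fix $h>0$ and $\epsilon\in(0,1)$, and let*

$$T_h=\frac{T^{3/2}}{\sqrt2\,h}. \tag{11}$$

*Let $T\to\infty$, with $N$ and $K$ varying arbitrarily subject to $SR^2(T_h)\ge1$ and $\|K\|=o(SR^2(T_h))$.*

*(i) If $\theta^2=(1+\epsilon)SR^2(T_h)$, every test of the ceiling $\theta$ with level $\alpha+o(1)$ has power at most $\Phi(h-z_\alpha)+o(1)$.*

*(ii) If $\theta^2=(1-\epsilon)SR^2(T_h)$, an explicit test has power at least $\Phi(h-z_\alpha)-o(1)$. Its size is at most $\alpha+o(1)$ uniformly over all i.i.d. Gaussian economies that obey the ceiling, whatever their mean and covariance matrix.*

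The condition on $\|K\|$ rules out a single dominant direction. The test uses $K$ only for tuning, so a wrong $K$ does not affect its validity.

The theorem divides predictability into three parts. Directions whose eigenvalue in $K$ is well above $1/T$ can be traded. Those between $T^{-3/2}$ and $1/T$ cannot be learned individually, but their total contribution can be confirmed. Those well below $T^{-3/2}$ cannot be told apart from risk compensation.

In particular, the whole wedge is measurable precisely when $SR(T^{3/2})/SR(\infty)\to1$. At the other extreme, if $T^{3/2}\|K\|\to0$, then $SR^2(T_h)/SR^2(T)\sim\sqrt{T/2}/h$. The bound (9) is then attained by a test that is valid under every covariance matrix.

### 3.4 Signals That Change Every Period

When $L=1$, the rule in Theorem 2 trains on several returns drawn at the same signals, which a real investor may not have. The bound on tests remains valid, and under Assumption 3 it can be expressed in DKKM's primitives. Let $H(\Sigma)=\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^2$ be their Herfindahl index, and let $\Theta=E\|\mu_t\|^2=b_*\operatorname{tr}\Sigma\operatorname{tr}\Psi/P$.

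**Proposition 6** *Suppose Assumption 3 holds.*

*(i) For all $\Sigma$ and $\Psi$, a level-$\alpha$ test of the ceiling $\theta$ has power at most*

$$\alpha+\frac{C\sqrt T}{\theta^2}\Big(1+\Theta^2\big(T\,H(\Psi)+H(\Sigma)\big)\Big)+\frac1T, \tag{12}$$

*where $C$ is an absolute constant.*

*(ii) Let $T\to\infty$ with $P/(NT)\to c\in(0,\infty)$ and $N^{-1/2}\le b_*\le1$. Suppose the eigenvalues of $\Sigma$ and $\Psi$ are bounded away from zero and infinity, and put*

$$\theta_*^2=Nb_*\min(1,\,b_*\sqrt T).$$

*If $\theta/\theta_*\to\infty$, no level-$\alpha$ test has limiting power above $\alpha$. If $\theta\ge1$ and $\theta/\theta_*\to0$, an explicit test has power tending to one. Its size is at most $\alpha+o(1)$ over all i.i.d. panels that obey the ceiling and in which linear strategies have kurtosis below a given constant.*

The infeasible squared Sharpe ratio here is of order $Nb_*$. Its order of magnitude can therefore be confirmed if and only if DKKM's effective complexity $c/b_*$ is $O(\sqrt T)$.

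## 4 Magnitudes

Suppose the nonzero eigenvalues of $K$ all equal $k$, and put $z=1/(kT)$. When $S'S=NI$, this is the effective complexity $c/b_*$. By (3), the true ratio of infeasible to feasible Sharpe ratios is $\sqrt{1+z}$. By Theorem 5, the certifiable ratio is

$$\frac{SR(T_h)}{SR(T)}=\left(\frac{1+z}{1+zh\sqrt{2/T}}\right)^{1/2}. \tag{13}$$

Table 1 evaluates this limit formula at the length of DKKM's sample.

**Table 1:** Certifiable ratio of infeasible to feasible Sharpe ratios, for $T=612$ months and $\alpha=5\%$.

| True ratio | 2 | 5 | 10 | $\infty$ |
|---|---|---|---|---|
| Power 50% | 1.77 | 2.77 | 3.11 | 3.26 |
| Power 80% | 1.67 | 2.38 | 2.58 | 2.65 |

The last column is the bound (9), which does not require a Gaussian prior. By that bound, confirming a ratio of five with even odds takes at least about 280 years of monthly data.

These numbers compare the infeasible Sharpe ratio with the best one learnable from the whole sample, whereas DKKM's feasible strategy uses a twelve-month window. They do not show that the true wedge is small. They show that a large wedge over the best feasible strategy has to rest on outside knowledge of the risk model.

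## 5 Conclusion

Evidence about the maximal Sharpe ratio cannot be separated from the ability to trade. Every valid certificate contains a portfolio, and the certified Sharpe ratio exceeds that portfolio's by at most a factor of order $T^{1/4}$. A wider panel can raise both numbers, but it does not relax this bound on their ratio.

Two questions remain open. Our benchmark economy has Gaussian noise, and we do not know how far the reduction extends beyond it. For non-Gaussian priors, Corollary 3 and Theorem 4 bound the certifiable Sharpe ratio, but we do not have its exact value.

## References

Bakry, D. and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Inventiones Mathematicae*, 1996, 123.

Chen, Z., B. Kelly, and S. Malamud, "Limits to (machine) learning," arXiv:2512.12735, 2025.

Da, R., S. Nagel, and D. Xiu, "The statistical limit of arbitrage," NBER Working Paper 33070, 2024.

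Didisheim, A., S. Ke, B. Kelly, and S. Malamud, "Complexity in the cross-section," working paper, 2022.

Goldstein, L., "Bounds on the constant in the mean central limit theorem," *Annals of Probability*, 2010, 38.

Hansen, L. P. and R. Jagannathan, "Implications of security market data for models of dynamic economies," *Journal of Political Economy*, 1991, 99.

Hong, S., W. Li, and G. Pan, "High-dimensional precision matrix quadratic forms: Estimation framework for $p>n$," arXiv:2601.03815, 2026.

"How much is left to learn? Predicting model accuracy beyond the learning curve," arXiv:2612.50236.

Kong, W. and G. Valiant, "Spectrum estimation from samples," *Annals of Statistics*, 2017, 45.

Kong, W. and G. Valiant, "Estimating learnability in the sublinear data regime," arXiv:1805.01626, 2018.

MacKinlay, A. C., "Multifactor models do not explain deviations from the CAPM," *Journal of Financial Economics*, 1995, 38.

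MacKinlay, A. C. and Ľ. Pástor, "Asset pricing models: Implications for expected returns and portfolio selection," *Review of Financial Studies*, 2000, 13.

Martin, I. and S. Nagel, "Market efficiency in the age of big data," *Journal of Financial Economics*, 2022, 145.

Perry, A., A. Wein, A. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Annals of Statistics*, 2018, 46.

Verzelen, N. and E. Gassiat, "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, 2018, 24.

Yao, A. C., "Theory and applications of trapdoor functions," *Symposium on Foundations of Computer Science*, 1982.

## A Proofs of Proposition 1, Theorem 2, and Corollary 3

We use two standard facts. First, any two $L^p$ norms, $1\le p<\infty$, of a polynomial of fixed degree in Gaussian variables are equivalent, with dimension-free constants. Second, a sum of $L$ i.i.d. centered variables with variance $\sigma^2$ and third absolute moment $m_3$ can be coupled with $\mathcal N(0,L\sigma^2)$ at $L^1$ distance at most $m_3/\sigma^2$ (Goldstein, 2010).

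**Proof of Proposition 1.** By Cauchy–Schwarz,

$$\pi'(b_j+\ell_j)\le(\|b_j\|^2+1/v)^{1/2}\big(\|\pi\|^2+v(\pi'\ell_j)^2\big)^{1/2}.$$

The last factor is the standard deviation of $\pi'R_t$. By Jensen's inequality, the ceiling $v^{-1/2}$ for the twin survives averaging over signals. The proposed discount factor has mean one and shifts the mean of $\xi_t$ to $-1/\sqrt v$. This sets expected returns in the twin to zero. $\square$

### A.1 A Heat Equation

Let $\bar\varphi(x)=E\varphi(x+\varepsilon)$ for $x\in(\mathbb R^N)^T$. This function is smooth with bounded derivatives. For $\zeta\in\mathbb R^T$, let $p(\zeta)$ be its value at the point $x_t=(1+\zeta_t)\mu_j$, where $j$ is the block containing $t$. Let $\bar A_j(\zeta)$ be the sum, over periods $t$ in block $j$, of the Hessians of $\bar\varphi$ with respect to $x_t$ at that point. The Laplacian of $p$ is then $\sum_j\mu_j'\bar A_j\mu_j$.

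Let $\zeta(u)$ be a standard Brownian motion in $\mathbb R^T$, with blocks $\zeta^j(u)\in\mathbb R^L$. Then $p(0)=E_\mu\varphi$ and $Ep(\zeta(v))=E_{\mu,v}\varphi$. Let $\sigma$ be the first time that $\|\zeta^j\|^2=\rho$ for some $j$. Doob's inequality for the submartingales $\exp(\|\zeta^j(u)\|^2/4v)$ gives

$$P(\sigma\le v)\le J\,2^{L/2}e^{-\rho/4v}\le1/T.$$

Put $g(u)=Ep(\zeta(u\wedge\sigma))$. By Itô's formula,

$$g(0)=E_\mu\varphi,\qquad g(v)\le E_{\mu,v}\varphi+\frac1T,\qquad \dot g(u)=\frac12E\Big[\sum_j\mu_j'\bar A_j(\zeta(u))\mu_j;\ \sigma>u\Big]. \tag{14}$$

### A.2 Estimating the Hessian

Fix $\zeta$ with $\|\zeta^j\|^2\le\rho$ for all $j$. Put $x_j=\mathbf 1+\zeta^j$ and $\Gamma_j=I_L-x_jx_j'/n_1$. By (6), $\|x_j\|^2/n_1\le1/(1+\eta)$. Hence $\Gamma_j^{-1}-I_L$ is positive semi-definite, with rank at most one and norm at most $1/\eta$.

Let $Y_j\sim\mathcal N(\mu_j,I/n_1)$ be the mean of the first training sample in block $j$. Let the $G_j$ be independent $L\times N$ standard Gaussian matrices. Form a synthetic panel whose $j$th block is

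$$x_jY_j'+\Gamma_j^{1/2}G_j,$$

and let $\tilde\varphi$ be the value of the test on it. With $E_G$ denoting expectation over the $G_j$ alone, define

$$q=E_G\tilde\varphi,\qquad A_j=E_G\Big[\tilde\varphi\,\big(G_j'\Gamma_j^{-1}G_j-\operatorname{tr}(\Gamma_j^{-1})I_N\big)\Big]. \tag{15}$$

These quantities can be computed without knowing $\mu$.

Write $\|A\|^2=\sum_j\|A_j\|_F^2$, and let $\mathcal I(q)$ be the standard normal density at $\Phi^{-1}(q)$. The function $\mathcal I$ is nonnegative and concave, with derivative $-\Phi^{-1}(q)$.

**Lemma 1** *We have $Eq=p(\zeta)$ and $EA_j=\bar A_j(\zeta)$. For every value of the $Y_j$,*

$$\|A\|^2\le\frac{L-1+(1+1/\eta)^2}2,\qquad \|A\|\le\sqrt{2L}\,\mathcal I(q)+\frac C\eta, \tag{16}$$

*where $C$ is an absolute constant.*

**Proof.** Unconditionally, the $j$th synthetic block is Gaussian with mean $x_j\mu_j'$. Its columns are independent with covariance $x_jx_j'/n_1+\Gamma_j=I_L$. So the synthetic panel has the law that defines $p(\zeta)$.

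Now add a deterministic shift to row $t$ of that block, and differentiate the conditional density given the $Y_j$ twice in the shift. This multiplies the density by $\omega_t\omega_t'-(\Gamma_j^{-1})_{tt}I_N$, where $\omega_t'$ is row $t$ of $\Gamma_j^{-1/2}G_j$. Summing over $t$ and averaging over the $Y_j$ gives $EA_j=\bar A_j(\zeta)$.

For the bounds, take symmetric matrices $M_j$ with $\sum_j\|M_j\|_F^2=1$. Then $\sum_j\operatorname{tr}(M_jA_j)=E_G[\tilde\varphi Z]$, where

$$Z=\sum_j\Big(\operatorname{tr}(M_jG_j'\Gamma_j^{-1}G_j)-\operatorname{tr}M_j\operatorname{tr}\Gamma_j^{-1}\Big).$$

This variable is centered, with variance $2\sum_j\|M_j\|_F^2\|\Gamma_j^{-1}\|_F^2$. The variance of $\tilde\varphi$ is at most $1/4$. Cauchy–Schwarz and maximization over the $M_j$ give the first bound.

For the second, let $Z_0$ be $Z$ with each $\Gamma_j^{-1}$ replaced by $I_L$. Then $E(Z-Z_0)^2\le2/\eta^2$. Grouping terms by row shows that $Z_0$ is a sum of $L$ i.i.d. centered Gaussian quadratic forms of variance $2$. By the two facts above, $Z$ lies within $L^1$ distance $C/\eta$ of some $Z_*\sim\mathcal N(0,2L)$. Finally, any $[0,1]$-valued variable $\tilde\varphi$ with mean $q$ satisfies $E[\tilde\varphi Z_*]\le\sqrt{2L}\,\mathcal I(q)$, since the maximum is reached at the indicator of an upper tail of $Z_*$. $\square$

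### A.3 The Trading Rule

Draw the Brownian path and an independent time $U$, uniform on $[0,v]$. If $\sigma\le U$, set all $A_j$ and $B_j$ to zero. Otherwise compute (15) at $\zeta(U)$. Let $B_j$ be the positive part of the symmetric matrix $-A_j$, rescaled to unit Frobenius norm if it is nonzero. Hold $\pi_j=B_j\bar R_j$, where $\bar R_j$ is the mean of the remaining $n_2$ returns.

Put $y_j=\mu_j'B_j\mu_j\ge0$ and $X=(J^{-1}\sum_jy_j^2)^{1/2}$. Since $B_j^2\preceq B_j$,

$$y_j-\frac1{n_2}\ \le\ E\big[2\pi_j'\mu_j-\|\pi_j\|^2\mid B_j\big]=2y_j-\mu_j'B_j^2\mu_j-\frac{\|B_j\|_F^2}{n_2}\ \le\ 2y_j. \tag{17}$$

Thus $X\le\bar s^2+1/n_2$. Moreover,

$$-\sum_j\mu_j'A_j\mu_j\le\sum_j\|A_j\|_F\,y_j\le\sqrt J\,\|A\|X.$$

By (14) and Lemma 1,

$$-\dot g(u)\le\frac{\sqrt J}2\,E\big[\|A\|X\mid U=u\big]. \tag{18}$$

To implement the rule, replace $A$ by a Monte Carlo average $\hat A$ over $n_3$ draws of the $G_j$. Then $E\|\hat A-A\|^2\le C_\eta N^2T/n_3$, and the right side of (18) gains an extra term of at most $\sqrt J\max_j\|\mu_j\|^2E\|\hat A-A\|$. Hence a number of draws polynomial in $N$, $T$, $v$, and a bound on $\max_j\|\mu_j\|$ preserves Theorem 2, with $2/T$ in place of $1/T$.

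### A.4 Completing the Proofs

**Proof of Theorem 2.** If $\eta=1$, the first bound in (16) gives $\|A\|\le\sqrt{2L}$. Integrating (18) over $[0,v]$ and using (14) proves (i).

For (ii), combine the two bounds in (16). On $\{\sigma>u\}$,

$$\|A\|X\le s^2\big(\sqrt{2L}\,\mathcal I(q)+C/\eta\big)+C_\eta\sqrt L\,(X-s^2)_+.$$

Since $\mathcal I$ is nonnegative and concave,

$$E[\mathcal I(q);\sigma>u]\le E\,\mathcal I\big(p(\zeta(u\wedge\sigma))\big)\le\mathcal I(g(u)).$$

With $k=s^2\sqrt{T/2}$, inequality (18) becomes $-\dot g\le k\,\mathcal I(g)+e$. Here $e(u)\ge0$ and

$$\int_0^ve(u)\,du\le C_\eta\, v\sqrt T\Big(E(\bar s^2-s^2)_++\frac{s^2}{\sqrt L}+\frac1L\Big).$$

Let $w(u)=k(v-u)-z_\alpha$ and $f(u)=g(u)-\Phi(w(u))$, so that $f(v)\le1/T$. Concavity gives $\mathcal I(g)\le\mathcal I(\Phi(w))-wf$. Therefore $\dot f\ge kwf-e$, or

$$\frac d{du}\big(f\exp(w^2/2)\big)\ge-e\exp(w^2/2).$$

Because $-z_\alpha\le w(u)\le w(0)$, we have $w(u)^2\le w(0)^2+z_\alpha^2$. Integrating over $[0,v]$ gives

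$$f(0)\le\exp(z_\alpha^2/2)\Big(\frac1T+\int_0^ve(u)\,du\Big),$$

which is (8). $\square$

**Proof of Corollary 3.** For (i), take $\eta=\min(\delta,1)/3$. Since $v\to0$, we have $n_1+n_2\le(1+\delta)T$ for large $T$. Every portfolio satisfies $2\pi'\mu-\|\pi\|^2\le SR(\pi)_+^2$. By Jensen's inequality,

$$E(\bar s^2-s^2)_+\le E\big(SR(\pi)_+^2-s^2\big)_+=o(s^2).$$

Average (8) over the prior. All its error terms vanish.

For (ii), the sample mean is independent of the demeaned returns in both economies. Given $\pi$, the sum of squared deviations of $\pi'R_t/\|\pi\|$ is $\chi^2_{T-1}$ under (1) and $(1+v(\pi'\mu)^2/\|\pi\|^2)\chi^2_{T-1}$ under the twin. Reject when it is below $1+vs^2$ times the $\alpha$-quantile of $\chi^2_{T-1}$. The size bound is immediate, and the power follows from the central limit theorem. $\square$

## B Proof of Theorem 4

Put $v=2/\theta^2\le2$ and $\eta=1$. Then $\rho\le14T$, so $n_1+n_2\le50T$.

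Fix $i\in\{0,\dots,m-1\}$. Draw an auxiliary sample of $50iT$ returns, let $b$ be the posterior mean of $\mu$ given this sample, and put $\ell=\mu-b$. By Proposition 1, economy (4) obeys the ceiling $\theta$ whenever $\|b\|^2\le\theta^2/2$. By Markov's inequality, the average rejection probability in that economy is at most $\alpha+2SR^2(50mT)/\theta^2$.

Conditionally on $\mu$ and the auxiliary sample, apply Theorem 2(i) to the test $\varphi(b+\cdot)$ and the mean $\ell$. The resulting portfolio is a randomized function of the auxiliary sample and $50T$ further returns. By (17), its conditional utility is at least $-1/T$. Hence

$$E\bar s^2\le E[2\pi'\ell-\|\pi\|^2]+\frac1T\le SR^2(50(i+1)T)-SR^2(50iT)+\frac1T.$$

The last step holds because the best such portfolio is the increment of the posterior mean, and martingale increments are orthogonal.

For some $i$, the difference on the right is at most $SR^2(50mT)/m$. Substituting in (7) gives (10), since $v\sqrt{T/2}=\sqrt{2T}/\theta^2$ and $2\sqrt{2T}/T+1/T\le4/\sqrt T$. $\square$

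## C Proof of Theorem 5

Let $Q=T_hK(I+T_hK)^{-1}$ and $F=SR^2(T_h)$. Diagonalizing $K$ shows that

$$F=\operatorname{tr}(QK)=\operatorname{tr}(Q^2K)+\operatorname{tr}(Q^2)/T_h.$$

Both $\mu'Q\mu$ and $\mu'Q^2\mu$ have variance at most $2\|K\|F=o(F^2)$. Therefore

$$\mu'Q\mu=F(1+o_p(1)),\qquad \mu'Q^2\mu+\operatorname{tr}(Q^2)/T_h=F(1+o_p(1)). \tag{19}$$

Throughout this section, an orthogonal transformation of time replaces the sample by $y$, equal to $\sqrt T$ times the sample mean, and $n=T-1$ residual vectors $W_1,\dots,W_n$.

### C.1 Impossibility

Consider economy (4) with

$$b=Q\mu,\qquad \ell=(I-Q)\mu,\qquad 1/v=\operatorname{tr}(Q^2)/T_h+\epsilon F/2.$$

By (19) and Proposition 1, it obeys the ceiling with probability tending to one. The test therefore rejects in it with average probability at most $\alpha+o(1)$.

Let $k_i$ be the eigenvalues of $K$, and put $\gamma_i=1/(1+T_hk_i)$. Then

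$$v\le2/\epsilon,\qquad \gamma_ik_i\le1/T_h,\qquad \sum_i\gamma_i^2k_i^2\le1/(vT_h). \tag{20}$$

In this economy $y=\sqrt T\mu+\sqrt v\xi_0\ell+\varepsilon_0$ and $W_j=\sqrt v\xi_j\ell+\varepsilon_j$, with independent standard normal $\xi_j$ and $\varepsilon_j$. We simplify the marginal law of the data in two steps, each costing $o(1)$ in total variation.

*Step 1: Remove $\xi_0$.* Given the $\xi_j$, the data in eigendirection $i$ are centered Gaussian with covariance $I_T+k_iu_iu_i'$, where

$$u_i=(\sqrt T+\sqrt v\gamma_i\xi_0,\ \sqrt v\gamma_i\xi_1,\dots,\sqrt v\gamma_i\xi_n)'.$$

Different directions are independent. Setting $\xi_0=0$ changes the full covariance by a matrix $D$ with

$$\|D\|_F^2=O_p\Big(vT\sum_i\gamma_i^2k_i^2\Big)=O_p(T/T_h)=o_p(1).$$

For centered Gaussians with covariances $V_0,V_1\succeq I$, the two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}(V_0^{-1}DV_1^{-1}D)\le\frac12\|D\|_F^2$. Pinsker's inequality completes the step. The vector $y$ now has the same law as under (1).

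*Step 2: Replace $\ell$ by its conditional mean.* Given $y$, we have $\ell\sim\mathcal N(m,\Lambda)$. By (20), $\|\Lambda\|\le1/T_h$ and $\|\Lambda\|_F^2\le1/(vT_h)$. The vector $m$ is centered Gaussian, and its covariance has eigenvalues at most $T\gamma_i^2k_i^2$. Hence $x_0=v\sqrt T\|m\|^2$ has mean at most $\sqrt2h$ and variance $O(T^{-3/2})$. In particular,

$$v\|m\|^2\sqrt{T/2}\le h+o_p(1). \tag{21}$$

Fix $y$ with $x_0\le2h$. Condition $\xi=(\xi_1,\dots,\xi_n)$ on the event $\|\xi\|^2\le2T$, whose probability tends to one. Let $\mathcal L$ be the likelihood ratio of $(W_j)$ relative to pure noise, and let $\mathcal L_0$ be the same ratio with $m$ in place of $\ell$. With tildes denoting independent copies, Gaussian integration gives

$$E_{\text{noise}}(\mathcal L-\mathcal L_0)^2=E\,\psi(v\sqrt T\,\ell'\tilde\ell)-2E\,\psi(v\sqrt T\,\ell'm)+\psi(x_0), \tag{22}$$

where $\psi(x)=E\exp(x\,\xi'\tilde\xi/\sqrt T)$.

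Put $\chi(x)=\min(x^2,\sqrt T|x|)$. Integrating over $\tilde\xi$ gives $\psi(x)\le2\exp(x^2)$, and Cauchy–Schwarz gives $\psi(x)\le\exp(2\sqrt T|x|)$. Thus $\psi\le2\exp(2\chi)$. Being convex, $\psi$ is also Lipschitz on compact sets, uniformly in $T$.

Let $x$ be either of the two random arguments in (22). Then $x-x_0$ is a Gaussian linear form plus, in the first case, a Gaussian bilinear form. Its variance is at most

$$v^2T\big(\|\Lambda\|_F^2+2m'\Lambda m\big)=O(T^{-1/2}),$$

and the bilinear form has operator norm $v\sqrt T\|\Lambda\|=O(1/T)$. Bernstein's inequality gives

$$P\big(\chi(x-x_0)>u\big)\le C\exp(-c_0\sqrt T\,u)$$

for some $c_0>0$. Since $\chi(x)\le4\chi(x-x_0)+4\chi(x_0)$, the variables $\psi(x)$ are bounded in $L^2$ for large $T$. Also $x-x_0\to0$ in probability. Therefore $E\psi(x)-\psi(x_0)\to0$, and (22) tends to zero uniformly in $y$.

*Step 3: Compare the two laws.* Given $y$, it remains to distinguish i.i.d. $\mathcal N(0,I)$ residuals from i.i.d. $\mathcal N(0,I+vmm')$ residuals. This is the problem of distinguishing $\chi_n^2$ from $(1+v\|m\|^2)\chi_n^2$.

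Suppose the test rejects with conditional probability $q(y)$ in the second case. By (21), the Neyman–Pearson lemma, and the central limit theorem, it rejects with probability at most $\Phi(\Phi^{-1}(q(y))+h)+o_p(1)$ in the first. This function of $q$ is increasing and concave, and $Eq(y)\le\alpha+o(1)$. Jensen's inequality proves part (i). $\square$

### C.2 Cycle Statistics

Let $W_1,\dots,W_n$ be i.i.d. centered vectors with covariance $\Omega$, and suppose $E(u'W_1)^4\le\kappa(u'\Omega u)^2$ for all $u$. Put $\tau_k=\operatorname{tr}(\Omega^k)$. Its unbiased estimator $\hat\tau_k$ is the average of

$$(W_{i_1}'W_{i_2})(W_{i_2}'W_{i_3})\cdots(W_{i_k}'W_{i_1})$$

over distinct indices. Let $w=\tau_4+n^{-3/2}\tau_2^2$ and $\hat w=(\hat\tau_4+n^{-3/2}\hat\tau_2^2)_+$.

**Lemma 2** *For fixed $\kappa$, uniformly in the dimension and the distribution,*

$$\hat\tau_2=\tau_2(1+O_p(n^{-1/2})),\qquad \hat w=w(1+O_p(n^{-1/2})).$$

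*In the Gaussian case, $\hat\tau_2=\tau_2+O_p(\sqrt{\tau_4/n}+\tau_2/n)$.*

**Proof.** The variance of a U-statistic of fixed order is at most $C\sum_in^{-i}V_i$, where $V_i$ bounds the variance of the kernel's conditional expectation given any $i$ of its arguments.

By Minkowski's inequality, $E(W_1'MW_1)^2\le\kappa(\operatorname{tr}M\Omega)^2$ for $M\succeq0$. It follows that $E(W_1'\Omega^jW_2)^4\le\kappa^2\tau_{2j+2}^2$. For $\hat\tau_2$ this gives $V_1\le\kappa\tau_2^2$ and $V_2\le\kappa^2\tau_2^2$. In the Gaussian case $V_1=2\tau_4$.

For $\hat\tau_4$, we use $\tau_6\le\tau_4^{3/2}$ and $\tau_4\le\tau_2^2$, and bound the conditional expectations as follows.

- Given one argument, the conditional expectation is $W_1'\Omega^3W_1$. So $V_1\le\kappa\tau_4^2$.
- Given two, it is $(W_1'W_2)(W_2'\Omega^2W_1)$ or $(W_1'\Omega W_3)^2$. So $V_2\le\kappa^2\tau_2\tau_4^{3/2}$.
- Given three, it is $(W_1'W_2)(W_2'W_3)(W_3'\Omega W_1)$. Integrating its square over $W_2$ and applying Cauchy–Schwarz gives $V_3\le\kappa^3\tau_2^2\tau_4$.
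- Given four, integrating the square over $W_2$ and $W_4$ gives $V_4\le\kappa^4\tau_2^4$.

Since $\tau_4\le w$ and $\tau_2^2\le n^{3/2}w$, each $n^{-i}V_i$ is $O(w^2/n)$. $\square$

### C.3 The Optimal Test

Transform returns to $x_t=Q^{1/2}R_t$, and suppose these are i.i.d. $\mathcal N(\lambda,\Omega)$ for arbitrary $\lambda$ and $\Omega$. Form $y$ and the $W_j$ from the $x_t$. Define

$$a=\|\lambda\|^2,\qquad d=\lambda'\Omega\lambda,\qquad e=\sqrt2\,\tau_2T^{-3/2},\qquad r=\sqrt w/T.$$

Let $\hat e$ and $\hat r$ be the plug-in estimators from Lemma 2, and put

$$\hat a=\frac{\|y\|^2-\hat\tau_1}T,\qquad \hat d=\frac1T\Big(\frac1n\sum_j(W_j'y)^2-\hat\tau_2\Big).$$

The test rejects when

$$(1-\epsilon/2)\,\hat a^2/\theta^2>\hat d+z_\alpha\hat e+\hat r\log T. \tag{23}$$

*Expansions.* All stochastic orders here are uniform in $\lambda$, $\Omega$, and $N$. The variance formula for Gaussian quadratic forms gives

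$$\hat a=a+O_p\big(\sqrt{d/T}+\sqrt{\tau_2}/T\big)=a+O_p\big(T^{-1/4}\sqrt{d+e}\big). \tag{24}$$

Together with $\lambda'\Omega^3\lambda\le\sqrt{\tau_4}\,d$, it also gives $y'\Omega y/T=d+\tau_2/T+O_p(r+\sqrt{dr})$.

Given $y$, the sum $\sum_j(W_j'y)^2$ is $y'\Omega y$ times a $\chi_n^2$ variable. Write that variable as $n(1+Z\sqrt{2/T})$, so that $Z$ is asymptotically standard normal. By Lemma 2,

$$\hat d=d+eZ+O_p\big(T^{-1/2}(d+e)+r+\sqrt{dr}\big).$$

Since $2\sqrt{dr}\le(d+r\log T)/\sqrt{\log T}$, the right side of (23) equals

$$d+e(Z+z_\alpha)+r\log T+o_p(d+e+r\log T). \tag{25}$$

*Size.* The return $\lambda'x_t$ has mean $a$ and variance $d$, so the ceiling implies $a^2\le\theta^2d$. If $\Omega=0$, then $\lambda=0$ and the test does not reject. Otherwise $e>0$, and (24) with $\theta^2\ge1-\epsilon$ gives $\hat a^2/\theta^2\le d+o_p(d+e)$. By (25), outside an event of vanishing probability, rejection implies $Z+z_\alpha<o_p(1)$. The size is therefore at most $\alpha+o(1)$.

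*Power.* Under (1),

$$\Omega=Q,\qquad a=\mu'Q\mu,\qquad d=\mu'Q^2\mu,\qquad he=\operatorname{tr}(Q^2)/T_h.$$

Since $\tau_4\le\tau_2$, we have $r=O(T^{-1/4}(\sqrt e+e))$. As $F\ge1$, this gives $r\log T=o(F)$. By (19) and (24), the left side of (23) is

$$\frac{1-\epsilon/2}{1-\epsilon}\,F(1+o_p(1)).$$

By (19) and (25), the right side is at most $F(1+o_p(1))$ on the event $Z+z_\alpha\le h$. That event has probability tending to $\Phi(h-z_\alpha)$, which proves part (ii). $\square$

## D Proof of Proposition 6

**Part (i).** We may assume $\theta^2\ge\sqrt T$, since (12) is otherwise trivial. Apply Theorem 2(i) conditionally on the signals and $\beta$, with $v=\theta^{-2}$, and then average. Here $n_1$ is bounded by an absolute constant. It remains to bound $E\bar s^2$.

Given the signals, the stacked vector $(\mu_t)$ is centered Gaussian. Its covariance $\mathcal K$ has blocks $\mathcal K_{tu}=b_*S_tS_u'/P$. Put $q_t=\sum_u\|\mathcal K_{tu}\|_F^2$.

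Given also the first training sample and the rule's own randomness, $\mu_t$ is Gaussian with some mean $m_t$ and a covariance $\Lambda_t\preceq\mathcal K_{tt}$. By (17), $s_t^2\le2\mu_t'B_t\mu_t$. The conditional $L^2$ norm of $s_t^2$ is therefore at most

$$C\big(\|m_t\|^2+\operatorname{tr}(B_t\Lambda_t)\big)\le C\big(\|m_t\|^2+\|\mathcal K_{tt}\|_F\big)\le C\big(\|m_t\|^2+1+q_t\big).$$

Given the signals alone, $(m_t)$ is centered Gaussian with covariance $n_1\mathcal K^2(I+n_1\mathcal K)^{-1}\preceq n_1\mathcal K^2$. Hence $E[\|m_t\|^4\mid S]\le3n_1^2q_t^2$. Since $q_t$ is a nonnegative Gaussian polynomial of degree four, $Eq_t^2\le C(Eq_t)^2$. It follows that

$$E\bar s^2\le(E\bar s^4)^{1/2}\le C(1+Eq_1).$$

Finally, Wick's formula gives

$$Eq_1=\Theta^2\big(T\,H(\Psi)+H(\Sigma)+H(\Sigma)H(\Psi)\big),$$

and $H(\Psi)\le1$. This proves (12).

**Part (ii).** Here $\Theta\asymp Nb_*$ and $T\,H(\Psi)\asymp H(\Sigma)\asymp1/N$.

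Suppose $\theta/\theta_*\to\infty$. Along subsequences, either $\theta^2\gg Nb_*^2\sqrt T$ or $\theta^2\gg Nb_*$. In the first case, (12) applies because $Nb_*^2\ge1$. In the second, Markov's inequality shows that economy (1) itself obeys the ceiling with probability tending to one.

For the test, let $x_t=S_t'R_t$ have mean $\lambda$ and covariance $\Omega$, and define $a$ and $d$ as in Appendix C.3. Take four disjoint subsamples of length $n=\lfloor T/4\rfloor$. Let $y_1$ and $y_2$ be the means of the first two. Let the $W_j$ be paired differences of the last two, divided by $\sqrt2$. Then the $W_j$ have covariance $\Omega$ and bounded kurtosis. Put $e=\tau_2n^{-3/2}$ and $r=\sqrt w/n$, with plug-in estimators $\hat e$ and $\hat r$, and let

$$\hat a=y_1'y_2,\qquad \hat d=\frac1n\sum_j(W_j'y_1)(W_j'y_2),\qquad \mathcal T=\frac{\hat a^2}{|\hat d|+\hat e+\hat r},$$

with $0/0=0$. The estimators $\hat a$ and $\hat d$ are unbiased, and conditioning on $y_1$ and $y_2$ bounds the variance of the latter:

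$$\operatorname{Var}\hat a=\frac{2d}n+\frac{\tau_2}{n^2},\qquad \operatorname{Var}\hat d\le\frac Cn\Big(d+\frac{\tau_2}n\Big)^2+2dr+r^2.$$

By Chebyshev's inequality and Lemma 2, the denominator of $\mathcal T$ has the same stochastic order as $d+e+r$, from above and from below.

Under a ceiling $\theta\ge1$ we have $a^2\le\theta^2d$, so $\hat a^2=O_p(\theta^2(d+e))$. Thus $\mathcal T=O_p(\theta^2)$ uniformly. Rejecting when $\mathcal T>C\theta^2$ has size at most $\alpha+o(1)$, for a constant $C$ that depends only on $\alpha$ and the kurtosis bound.

Under Assumption 3, given $\beta$,

$$\lambda=\operatorname{tr}(\Sigma)\Psi\beta,\qquad \Omega=\operatorname{tr}(\Sigma)\Psi+\operatorname{tr}(\Sigma^2)\big(\Psi\beta\beta'\Psi+(\beta'\Psi\beta)\Psi\big).$$

With probability tending to one, $\|\beta\|^2\asymp b_*$ and all eigenvalues of $\Omega$ are of order $N$. Then

$$a\asymp N^2b_*,\qquad d\asymp N^3b_*,\qquad e\asymp N^3T^{-1/2},\qquad r=O(e),\qquad \operatorname{Var}\hat a=o(a^2).$$

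So $\mathcal T$ has stochastic order $Nb_*^2/(b_*+T^{-1/2})\asymp\theta_*^2$. When $\theta/\theta_*\to0$, the test rejects with probability tending to one. $\square$
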